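\documentclass[12pt]{amsart}
\usepackage{amssymb,enumerate}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\one}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}

\begin{document}

\title[The width of maximal copulas]{The sharp number of comonotone components of maximal copulas with given track sections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Omladi\v c and \v Skulj showed that a bivariate copula which is undominated (pointwise maximal) among those with a given track section is a mixture of two comonotone distributions. For the diagonal they also proved that all their canonical mixtures are undominated. We study how far these results extend. A $d$-copula which is undominated among those with given sections on $k$ tracks is a mixture of at most $\binom{k+d-1}{k}$ comonotone distributions. This number is optimal for all $d\ge2$ and $k\ge1$: for an open dense set of data (the tracks, and a copula supplying the sections), no copula with these sections, undominated or not, is a mixture of fewer. The converse does not extend. We construct nine weakly increasing tracks in dimension three such that, for every $q$, some dominated copula of canonical form is concentrated on a set on which no measure with at most $q$ atoms is dominated.
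\end{abstract}
\maketitle

\section{Introduction}

By Sklar's theorem, the dependence within a random vector with continuous marginals is described by a copula (see \cite{DuSe}). Often only a part of this copula is known. Its diagonal section is the law of the largest of the uniformly scaled coordinates. Its section along a track, i.e., an increasing curve joining the extreme corners of the cube, is the law of the largest coordinate after a further monotone rescaling of each of them. In this paper several such sections are prescribed at once.

Bivariate copulas with a given diagonal go back to Bertino \cite{Bert} and to Fredricks and Nelsen \cite{FrNe}. Their exact upper bound was found by Kokol Bukov\v sek et al.\ \cite{KoMoSt}, and Ouyang et al.\ \cite{OuSuZh} treated a general track. In higher dimensions, copulas with one given section were constructed by Cuculescu and Theodorescu \cite{CuTh}, Jaworski \cite{Jawo}, Durante et al.\ \cite{DuFeTr} and, recently, Ansari \cite{Ansa}. For values prescribed on more general sets the literature concentrates on pointwise bounds and duality; see Tankov \cite{Tank}, Lux and Papapantoleon \cite{LuPa} and Bartl et al.\ \cite{BaKuLuPa}.

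Omladi\v c and \v Skulj \cite{OmSk} turned from bounds to maximal elements, which they call \emph{undominated} copulas. They cut the mass of a bivariate copula along the track and replace each of the two parts by the comonotone measure with the same marginals. This raises the copula and keeps the section. So every undominated copula has a canonical form with two comonotone components. For the diagonal they prove conversely that every copula of this form is undominated.

We ask what remains of this description for $k$ tracks in dimension $d$. Cutting along each track in turn gives up to $d^k$ components. Our main result, Theorem \ref{thm-main}, says that the correct number is
\[
N=N(d,k)=\binom{k+d-1}{k}.
\]
For ten tracks in dimension three, say, this is $66$ rather than $59049$. Every undominated copula is a mixture of at most $N$ comonotone distributions. In the other direction, for an open dense set of data, \emph{every} copula with the prescribed sections needs at least $N$ components. So the number cannot be lowered even if one gives up maximality and asks only for some copula that fits the data.

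Our second result, Theorem \ref{thm-notest}, shows that the converse fails for a certain system of nine weakly increasing tracks in dimension three. Nor can it be repaired by excluding all improvements that involve a bounded number of points, in the manner of the monotonicity principles of optimal transport \cite{BeGr}.

Some of the ingredients are known. For one track, splitting by the largest coordinate and coupling monotonically is the idea of \cite{OmSk} and \cite{Ansa} (cf.\ also \cite{Jawo,DuFeTr}), and we claim no novelty for the upper bound when $k=1$. Our partition of the cube is a nonlinear version of the partition by coarse types of a tropical hyperplane arrangement \cite{DeSt,DoJoSa}, where $N$ is the number of regions in general position. The counting argument in Lemma \ref{lem-count} is that of the decomposition lemma for matching markets of Demange and Gale \cite{DeGa}. We know of no earlier version of the bound $N$ for copulas with several track sections, or of our two constructions.

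Section \ref{s-prlm} fixes the terminology, and Section \ref{s-upper} introduces the canonical form. Section \ref{s-lower} constructs sections that force $N$ components, and Section \ref{s-cycle} constructs the trivariate example. The main results are assembled in Section \ref{s-final}.

\section{Preliminaries}\label{s-prlm}

Throughout, $d\ge2$, $k\ge1$, $[n]=\{1,\dots,n\}$ and $\one=(1,\dots,1)$. Vectors are ordered coordinatewise, and ``increasing'' is meant in the weak sense. A \emph{measure} is a finite positive Borel measure $\mu$ on $[0,1]^d$. Its \emph{marginals} are the univariate ones, and $F_\mu(u)=\mu\{x\mid x\le u\}$. A \emph{copula} $C$ is the distribution function of a probability measure $P_C$ with uniform marginals. Copulas are $1$-Lipschitz in each variable and form a compact set in the uniform metric. Their uniform convergence implies weak convergence of the measures \cite{DuSe}.

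A \emph{track} is the image of a continuous increasing map $\varphi\colon[0,1]\to[0,1]^d$ with $\varphi(0)=0$ and $\varphi(1)=\one$. It is \emph{strict} if all coordinates of $\varphi$ can be taken strictly increasing, as in \cite{OmSk}. For a system $\cB=(B_1,\dots,B_k)$ of tracks and a copula $C$, let
\[
\cC(\cB,C)=\{C'\text{ a copula}\mid C'=C\text{ on }B_1\cup\dots\cup B_k\}.
\]
Given $\cB$, we say that $\nu$ \emph{dominates} $\mu$ if the two measures have the same marginals and $F_\nu\ge F_\mu$, with equality on all the tracks. We call $\mu$ \emph{dominated} if some $\nu\ne\mu$ dominates it, and \emph{undominated} otherwise. These words are applied to $C$ through $P_C$. Thus $C$ is undominated exactly when it is a maximal element of $\cC(\cB,C)$.

A measure is \emph{comonotone} if it is concentrated on a chain. Its support is then a chain as well. We use the following standard facts. If $\mu$ has marginal distribution functions $f_1,\dots,f_d$, then
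\begin{equation}\label{eq-frechet}
F_\mu(u)\le\min_j f_j(u_j).
\end{equation}
There is exactly one comonotone measure with these marginals, and the right-hand side of \eqref{eq-frechet} is its distribution function.

The \emph{width} $w(C)$ of a copula is the supremum of the sizes of finite antichains in the support of $P_C$. By Dilworth's theorem \cite{Dilw}, a partially ordered set, finite or not, with no antichain of size $n+1$ is a union of $n$ chains. The closure of a chain is a chain. Hence $w(C)\le n$ if and only if $P_C$ is a mixture of at most $n$ comonotone distributions.

\begin{lemma}\label{lem-lsc}
If copulas $C_r$ converge uniformly to $C$, then $w(C)\le\liminf_r w(C_r)$.
\end{lemma}

\begin{proof}
Take a finite antichain in the support of $P_C$. Incomparability is an open condition. So its points have open neighbourhoods such that any choice of one point from each is again an antichain of the same size. By weak convergence, all these neighbourhoods have positive $P_{C_r}$-measure for large $r$.
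\end{proof}

\section{Undominated copulas for several tracks}\label{s-upper}

Fix tracks $B_1,\dots,B_k$ with parametrizations $\varphi_l=(\varphi_{l1},\dots,\varphi_{ld})$, and put
\[
\tau_{lj}(s)=\min\{t\mid\varphi_{lj}(t)\ge s\},\qquad s\in[0,1].
\]
The function $\tau_{lj}$ is strictly increasing, and $\tau_{lj}(s)\le t$ if and only if $s\le\varphi_{lj}(t)$. Order the pairs $(j,s)\in[d]\times[0,1]$ lexicographically by $(\tau_{lj}(s),-j)$, and denote this linear order by $\prec_l$. For fixed $j$ it is the natural order in $s$.

For $x\in[0,1]^d$ let $\Lambda_l(x)$ be the $\prec_l$-largest of the pairs $(j,x_j)$, and let $i_l(x)$ be its first entry. Then
\begin{equation}\label{eq-lead}
x\le u\iff x_{i_l(x)}\le u_{i_l(x)}\qquad\text{for all }u\in B_l.
\end{equation}

Let $\cA$ be the set of sequences $\alpha=(\alpha_1\le\dots\le\alpha_k)$ in $[d]$, so that $|\cA|=N$. Let $R_\alpha$ be the set of those $x$ for which $(i_1(x),\dots,i_k(x))$ is a rearrangement of $\alpha$. These sets form a Borel partition of the cube. The partition records how many tracks select each coordinate, but not which tracks do so. The next two lemmas show that this is enough.

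\begin{lemma}\label{lem-count}
If $x,y\in R_\alpha$ and $\Lambda_l(x)\preceq_l\Lambda_l(y)$, then $x_i\le y_i$ for $i=i_l(x)$.
\end{lemma}

\begin{proof}
The claim is trivial if $\Lambda_l(x)=\Lambda_l(y)$. Let $J=\{j\mid x_j<y_j\}$ and $r\in[k]$. If $j=i_r(x)$ belongs to $J$, then
\[
\Lambda_r(x)=(j,x_j)\prec_r(j,y_j)\preceq_r\Lambda_r(y).
\]
If $\Lambda_r(x)\prec_r\Lambda_r(y)$ and $j=i_r(y)$, then $(j,x_j)\preceq_r\Lambda_r(x)\prec_r(j,y_j)$, so $j\in J$. Therefore
\[
\{r\mid i_r(x)\in J\}\subseteq\{r\mid\Lambda_r(x)\prec_r\Lambda_r(y)\}\subseteq\{r\mid i_r(y)\in J\}.
\]
The outer sets have the same size because $x,y\in R_\alpha$. So all three sets are equal, and $\Lambda_l(x)\prec_l\Lambda_l(y)$ implies $i_l(x)\in J$.
\end{proof}

\begin{lemma}\label{lem-onecoord}
For every $\alpha\in\cA$, $l\in[k]$ and $u\in B_l$ there is $j\in[d]$ such that
\[
\{x\in R_\alpha\mid x\le u\}=\{x\in R_\alpha\mid x_j\le u_j\}.
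\]
\end{lemma}

\begin{proof}
Otherwise, for every $j$ there is $y^j\in R_\alpha$ with $y^j_j\le u_j$ and $y^j\not\le u$. Among these $d$ points choose $x$ with the smallest $\Lambda_l(x)$, and put $i=i_l(x)$. Then \eqref{eq-lead} and Lemma \ref{lem-count} give $u_i<x_i\le y^i_i\le u_i$, a contradiction.
\end{proof}

For a measure $\mu$ define the \emph{canonical functions}
\[
\psi_{\alpha j}(t)=\mu\{x\in R_\alpha\mid x_j\le t\}.
\]
Let $\mu^*$ be obtained by replacing each restriction $\mu|_{R_\alpha}$ by the comonotone measure with the same marginals. Thus
\begin{equation}\label{eq-canon}
F_{\mu^*}(u)=\sum_{\alpha\in\cA}\ \min_{j}\psi_{\alpha j}(u_j).
\end{equation}
For $\mu=P_C$ this is a copula, which we denote by $C^*$. We say that $C$ has \emph{canonical form} if $C=C^*$. For $d=2$ and one strict track, $C^*$ is the copula $C_\psi$ of \cite{OmSk}.

\begin{proposition}\label{prop-upper}
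For every measure $\mu$, the measure $\mu^*$ dominates $\mu$. In particular, every undominated copula has canonical form and width at most $N$.
\end{proposition}

\begin{proof}
The marginals agree by construction. By \eqref{eq-frechet}, the term of \eqref{eq-canon} indexed by $\alpha$ is at least $\mu\{x\in R_\alpha\mid x\le u\}$. By Lemma \ref{lem-onecoord}, equality holds when $u$ lies on one of the tracks. It remains to sum over $\alpha$.
\end{proof}

\section{Copulas with given staircase sections}\label{s-lower}

Both of our constructions live on a grid. Fix $n$. A \emph{token} is a pair $(j,t)\in[d]\times[n]$, and $j$ is its \emph{axis}. A \emph{cell} is a point $z\in[n]^d$. It \emph{contains} the $d$ tokens $(j,z_j)$, and it corresponds to the cube
\[
Q_z=\prod_j\Bigl(\frac{z_j-1}{n},\frac{z_j}{n}\Bigr].
\]
A measure $\mu$ \emph{charges} $z$ if $\mu(Q_z)>0$. The \emph{mass} of the token $(j,t)$ is the mass of $((t-1)/n,t/n]$ under the $j$th marginal.

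A \emph{pattern} is a set $X$ of cells such that each token is contained in exactly one cell of $X$. Let $\Gamma_X$ be the union of the $n$ open segments
\[
\{(x-t\one)/n\mid 0<t<1\},\qquad x\in X.
\]
The uniform distribution on $\Gamma_X$ has the copula
\begin{equation}\label{eq-shuffle}
M_X(u)=\frac1n\int_0^1G_X(nu+t\one)\,dt,\qquad G_X(v)=\#\{x\in X\mid x\le v\}.
\end{equation}

A \emph{schedule} is a linear order of all tokens in which the tokens of each axis appear in their natural order. It defines a track, called its \emph{staircase}: start at $0$ and, for each token in turn, move by $1/n$ along its axis. The \emph{leader} of a cell is the last of its tokens in the schedule. The leaders of the cells of $X$ are called \emph{$X$-leaders}.

\begin{lemma}\label{lem-leader}
Fix a pattern $X$ and a schedule with staircase $B$.
\begin{enumerate}[(a)]
\item Let $\mu$ be concentrated on $\Gamma_X$. Let $\nu$ have the same marginals and satisfy $F_\nu=F_\mu$ on $B$. Then every cell charged by $\nu$ contains exactly one $X$-leader, and this token is the leader of the cell.
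\item If a pattern $X'$ has the same set of leaders as $X$, then $M_{X'}=M_X$ on $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Both measures are concentrated on $(0,1]^d$. The increment of a distribution function along the step of a token is the total mass of the cells led by that token. For $\mu$, this is the whole mass of the token if it is an $X$-leader, and zero otherwise. The same must hold for $\nu$. So an $X$-leader leads every charged cell containing it, and no other token leads a charged cell.

(b) Along the step of a token, $M_X$ has slope $1$ if the token is an $X$-leader, and slope $0$ otherwise.
\end{proof}

We now build a pattern with one cell for each $\alpha\in\cA$. Put $J_\alpha=\{\alpha_1,\dots,\alpha_k\}$ and define
\[
y^\alpha_j=\begin{cases}\kappa_\alpha-\sum_{r=1}^k\max\{j-\alpha_r,0\},& j\in J_\alpha,\\ -\infty,& j\in[d]\setminus J_\alpha.\end{cases}
\]
The constant $\kappa_\alpha$ is chosen so that the mean of the finite entries of $y^\alpha$ is $-kd\,|J_\alpha|$.

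\begin{lemma}\label{lem-heights}
The vectors $y^\alpha$ have the following properties.
\begin{enumerate}[(a)]
\item For $l\in[k]$, the smallest maximizer of $j\mapsto y^\alpha_j+lj$ is $\alpha_l$. If $l<k$, then $\alpha_{l+1}$ is a maximizer too.
\item If $y^\alpha\le y^\beta$, then $\alpha=\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $f(j)=lj-\sum_r\max\{j-\alpha_r,0\}$ on $[d]$ satisfies
\[
f(j+1)-f(j)=l-\#\{r\mid\alpha_r\le j\}.
\]
This is positive for $j<\alpha_l$, nonpositive for $j\ge\alpha_l$, and zero for $\alpha_l\le j<\alpha_{l+1}$. Since $\alpha_l$ and $\alpha_{l+1}$ belong to $J_\alpha$, the claim follows.

(b) The inequality implies $J_\alpha\subseteq J_\beta$. The finite entries of $y^\beta$ differ from their mean by at most $k(d-1)$. If the inclusion were proper, all of them would be smaller than $-kd\,|J_\alpha|$, whereas some entry of $y^\alpha$ is at least this number. Hence $J_\alpha=J_\beta$. The means then agree, so $y^\alpha=y^\beta$, and (a) gives $\alpha=\beta$.
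\end{proof}

The ties in (a) are the key to the construction. They will bind the leader of a cell in one schedule to its leader in the next.

\begin{proposition}\label{prop-lower}
There are a pattern $X\subseteq[N]^d$ and a system $\cB^0$ of $k$ staircases such that every copula in $\cC(\cB^0,M_X)$ has width at least $N$.
\end{proposition}

\begin{proof}
Fix any linear order on $\cA$. For each $j$, order $\cA$ lexicographically by $(y^\alpha_j,\alpha)$, and let $x^\alpha_j\in[N]$ be the rank of $\alpha$. Then $X=\{x^\alpha\mid\alpha\in\cA\}$ is a pattern. Write $\langle j,\alpha\rangle$ for the token $(j,x^\alpha_j)$, and call $y^\alpha_j$ its \emph{height}. Heights increase along each axis.

For $l\in[k]$, order the tokens $\langle j,\alpha\rangle$ lexicographically by the key
\[
(y^\alpha_j+lj,\ \alpha,\ -j).
\]
On each axis this is the natural order, so we have $k$ schedules. Let $\cB^0$ consist of their staircases. By Lemma \ref{lem-heights}(a), the leader of $x^\alpha$ in schedule $l$ is $\langle\alpha_l,\alpha\rangle$.

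Let $C\in\cC(\cB^0,M_X)$, and let $z$ be a cell charged by $P_C$. By Lemma \ref{lem-leader}(a), for each $l$ there is exactly one $\alpha$ such that $z$ contains $\langle\alpha_l,\alpha\rangle$, and this token leads $z$ in schedule $l$. Denote this $\alpha$ by $\lambda_l(z)$. Every token has mass $1/N$. So each $\lambda_l$ is uniformly distributed on $\cA$ when $z$ is drawn with probability $P_C(Q_z)$.

\smallskip\noindent\textbf{Step 1.} \emph{We have $\lambda_1(z)=\dots=\lambda_k(z)$.}
Fix $l<k$. Let $\rho(\alpha)$ be the rank of $\alpha$ when $\cA$ is ordered lexicographically by
\[
K(\alpha)=(y^\alpha_{\alpha_l}+l\alpha_l,\ \alpha).
\]
Put $\alpha=\lambda_l(z)$ and $\beta=\lambda_{l+1}(z)$. The cell $z$ contains $\langle\beta_{l+1},\beta\rangle$. By Lemma \ref{lem-heights}(a), the key of this token in schedule $l$ begins with $K(\beta)$. The key of the leader of $z$ in that schedule begins with $K(\alpha)$. Hence
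\[
\rho(\lambda_{l+1}(z))\le\rho(\lambda_l(z))
\]
for every charged cell. The two sides have the same expectation, so they are equal for every charged cell.

\smallskip\noindent\textbf{Step 2.} \emph{If the common value is $\alpha$, then the vector of heights of the tokens of $z$ is $y^\alpha$.}
For $j\in J_\alpha$ the cell contains $\langle j,\alpha\rangle$. Let $j\notin J_\alpha$, and let $\langle j,\beta\rangle$ be the token of $z$ on axis $j$. If $j=\beta_l$ for some $l$, then $\beta=\lambda_l(z)=\alpha$, which is impossible. So $j\notin J_\beta$, and the height is $-\infty=y^\alpha_j$.

\smallskip
Every $\alpha\in\cA$ occurs as the common value for some charged cell $z^\alpha$. Choose a point $v^\alpha$ of the support of $P_C$ in $Q_{z^\alpha}$. If $v^\alpha\le v^\beta$, then $z^\alpha\le z^\beta$. Step 2 then gives $y^\alpha\le y^\beta$, so $\alpha=\beta$ by Lemma \ref{lem-heights}(b). Thus the points $v^\alpha$ form an antichain of size $N$.
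\end{proof}

\section{Dominated copulas with no local improvement}\label{s-cycle}

In this section $d=3$. We construct a long cycle of exchanges, each involving two cells. Every exchange lowers the distribution function somewhere, and only the next exchange in the cycle can make up for the loss.

Let $m\ge2$ be an integer not divisible by $3$, and let $n=6m$. Name the elements of $[n]$ in increasing order as
\begin{multline*}
L_1<\dots<L_m<a_1<b_1<c_1<e_1<\cdots\\ <a_m<b_m<c_m<e_m<H_1<\dots<H_m.
\end{multline*}
Axes are taken modulo $3$. Subscripts of these names are taken modulo $m$, so $a_0=a_m$. Write $[t,t',t'']_j$ for the cell $z$ with $(z_j,z_{j+1},z_{j+2})=(t,t',t'')$. Define two patterns
\begin{align*}
X&=\bigl\{[a_{s-1},b_s,H_s]_j,\ [e_{s-1},c_s,L_s]_j\bigm| j\in[3],\ s\in[m]\bigr\},\\
X'&=\bigl\{[e_{s-1},b_s,H_s]_j,\ [a_{s-1},c_s,L_s]_j\bigm| j\in[3],\ s\in[m]\bigr\}.
\end{align*}
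The four cells with given $(j,s)$ contribute to $G_{X'}-G_X$ the indicator of $D^+_{j,s}$ minus the indicator of $D^-_{j,s}$, where
\begin{align*}
D^+_{j,s}&=\{v\in\mathbb R^3\mid a_{s-1}\le v_j<e_{s-1},\ \ v_{j+1}\ge c_s,\ \ L_s\le v_{j+2}<H_s\},\\
D^-_{j,s}&=\{v\in\mathbb R^3\mid a_{s-1}\le v_j<e_{s-1},\ \ b_s\le v_{j+1}<c_s,\ \ v_{j+2}\ge H_s\}.
\end{align*}
Directly from these formulas,
\begin{equation}\label{eq-cover}
D^-_{j,s}\subseteq D^+_{j+1,s+1}.
\end{equation}

For each $j\in[3]$ we use three schedules. With each of them we list the leaders, which are the same for $X$ and $X'$.
\begin{itemize}
\item[$(\mathsf A_j)$] First all of axis $j$; then axis $j+2$ up to and including $e_m$; then axis $j+1$, with each $(j+2,H_s)$ inserted right after $(j+1,b_s)$. The leaders are the tokens $(j+2,H_s)$ and the tokens of axis $j+1$ other than $b_1,\dots,b_m$.
\item[$(\mathsf B_j)$] First all of axis $j$; then axis $j+1$, with each $(j+2,L_s)$ inserted right before $(j+1,c_s)$; then the rest of axis $j+2$. The leaders are the tokens $(j+1,c_s)$ and the tokens of axis $j+2$ other than $L_1,\dots,L_m$.
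\item[$(\mathsf E_j)$] First all of axis $j+1$; then axis $j$ strictly below $a_m$; then all of axis $j+2$; then the rest of axis $j$. The leaders are the tokens $(j,t)$ with $t\ge a_m$ and the tokens of axis $j+2$ other than $L_1,H_1,a_{m-1},e_{m-1},b_1,\dots,b_m$.
\end{itemize}

\begin{proposition}\label{prop-cycle}
With respect to these nine staircases:
\begin{enumerate}[(a)]
\item the copula $M_X$ is dominated;
\item every measure that is concentrated on $\Gamma_X$ and vanishes on at least one of its $6m$ segments is undominated.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Summing over $(j,s)$ and using \eqref{eq-cover}, we get $G_{X'}\ge G_X$. So $M_{X'}\ge M_X$ by \eqref{eq-shuffle}. The two copulas are distinct, and they agree on the staircases by Lemma \ref{lem-leader}(b).

(b) Let $\mu$ be such a measure and let $\nu$ dominate it. We show that $\nu=\mu$. Below, $z$ denotes a cell charged by $\nu$. Recall that every token has the same mass under $\mu$ and $\nu$.

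\smallskip\noindent\textbf{Step 1.} \emph{For all $j$ and $s$,}
\begin{equation}\label{eq-lock}
z_{j+1}=b_s\iff z_{j+2}=H_s,\qquad z_{j+1}=c_s\iff z_{j+2}=L_s.
\end{equation}
Apply Lemma \ref{lem-leader}(a) to $(\mathsf A_j)$. If $z_{j+2}=H_s$, then the token of $z$ on axis $j+1$ is not an $X$-leader and precedes $(j+2,H_s)$. So $z_{j+1}\in\{b_1,\dots,b_s\}$. The tokens $(j+2,H_s)$ and $(j+1,b_s)$ have equal mass, so the first equivalence follows by induction on $s$. In the same way, $(\mathsf B_j)$ shows that $z_{j+1}=c_s$ implies $z_{j+2}\in\{L_1,\dots,L_s\}$, and the second equivalence follows.

Suppose that $z$ contains one of the pairs in \eqref{eq-lock}. Then \eqref{eq-lock} for the other two values of $j$ forces $z_j\in\{a_r,e_r\}$ for some $r$. In particular, $z$ contains only one token named $H$ or $L$. The masses of all such tokens add up to the total mass. Hence every charged cell has the form
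\[
[t,b_s,H_s]_j\quad\text{or}\quad[t,c_s,L_s]_j,\qquad t\in\{a_r,e_r\},\quad r,s\in[m].
\]
We say that it has \emph{family} $j$, \emph{index} $s$ and \emph{site} $r$, and we call it \emph{low} in the second case. Within a family, the total masses of index $s$ and of site $s-1$ are sums of token masses. They are equal for $\mu$, and therefore also for $\nu$.

\smallskip\noindent\textbf{Step 2.} \emph{A charged cell of index $s$ has site $s-1$.}
It suffices to prove the following statement for $r=m-1,m-2,\dots,1$:
\begin{equation}\label{eq-claim}
\text{the site of $z$ is at most $r$}\iff\text{the index of $z$ lies in }\{2,\dots,r+1\}.
\end{equation}
Take a charged cell of family $j$ and index $1$. By Lemma \ref{lem-leader}(a), its token on axis $j+2$ is not its leader in $(\mathsf E_j)$. So $z_j\ge a_m$, and the site is $m$. By equality of masses, index $1$ is equivalent to site $m$. This is \eqref{eq-claim} for $r=m-1$.

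Let $r\le m-2$ and assume \eqref{eq-claim} for $r+1$, in all three families. Fix $j$ and put $v=[e_r,e_{r+1},H_m]_j$. Among the cells charged by $\mu$ or $\nu$, those satisfying $z\le v$ are the following.
\begin{itemize}
\item In family $j+2$: the low cells of index at most $r$.
\item In family $j+1$: the low cells of site at most $r+1$, that is, of index in $\{2,\dots,r+2\}$.
\item In family $j$: the cells of site at most $r$ and index at most $r+1$.
\end{itemize}
The masses of the first two groups are sums of masses of tokens named $L$, so they are the same for $\mu$ and $\nu$. For $\mu$, the third group carries all the mass of family $j$ with site at most $r$. Since $F_\nu(v/n)\ge F_\mu(v/n)$, the same is true for $\nu$. Index $1$ has already been excluded, so the forward implication in \eqref{eq-claim} holds. Equality of masses gives the reverse implication.

\smallskip\noindent\textbf{Step 3.} \emph{The measure $\nu$ charges only cells of $X$.}
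By Step 2 it charges only cells of $X\cup X'$. Token masses are preserved. So for each $(j,s)$ there is $\theta_{j,s}\ge0$ such that $\nu-\mu$ gives mass $\theta_{j,s}$ to each of the two corresponding cells of $X'$, and mass $-\theta_{j,s}$ to each of the two cells of $X$.

The point $v=[a_{s-1},b_s,H_m]_j$ lies in $D^-_{j,s}$ and $D^+_{j+1,s+1}$, and in none of the other sets $D^\pm$. Therefore
\[
0\le F_\nu(v/n)-F_\mu(v/n)=\theta_{j+1,s+1}-\theta_{j,s}.
\]
Since $3$ and $m$ are coprime, $(j,s)\mapsto(j+1,s+1)$ is a single cycle. Hence all $\theta_{j,s}$ are equal. Some cell of $X$ has $\mu$-mass zero, so their common value is zero.

\smallskip
The cubes $Q_x$, $x\in X$, have disjoint projections on every axis. So on each of them the restrictions of $\mu$ and $\nu$ have the same marginals. The restriction of $\mu$ is comonotone, and summing \eqref{eq-frechet} over the cubes gives $F_\nu\le F_\mu$. Thus $\nu=\mu$.
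\end{proof}

\section{The width of undominated copulas and the failure of the converse}\label{s-final}

By \emph{data} we mean a pair $(\cB,C)$, where $\cB$ is a system of $k$ tracks in $[0,1]^d$ and $C$ is a copula supplying the sections. We use the Hausdorff metric for tracks and the uniform metric for copulas.

\begin{theorem}\label{thm-main}
Let $d\ge2$, $k\ge1$ and $N=\binom{k+d-1}{k}$.
\begin{enumerate}[(a)]
\item For all data, $\cC(\cB,C)$ contains undominated copulas. Each of them has the form \eqref{eq-canon}, and so is a mixture of at most $N$ comonotone distributions.
\item The data for which every member of $\cC(\cB,C)$ has width at least $N$ form an open dense set. The same is true if only strict tracks are admitted.
\end{enumerate}
For the data in (b), every undominated copula in $\cC(\cB,C)$ has width exactly $N$.
\end{theorem}

\begin{proof}
(a) The set $\cC(\cB,C)$ is compact, and a maximizer of $\int C'(u)\,du$ on it is undominated. The rest is Proposition \ref{prop-upper}.

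(b) Denote the set in question by $\mathcal G$. We first show that its complement is closed. Let $(\cB_r,C_r)\to(\cB,C)$, and let $C'_r\in\cC(\cB_r,C_r)$ have width less than $N$. Along a subsequence, $C'_r$ converges uniformly to a copula $C'$. Each point of a track of $\cB$ is a limit of points $u_r$ with $C'_r(u_r)=C_r(u_r)$. Hence $C'\in\cC(\cB,C)$. By Lemma \ref{lem-lsc}, $w(C')<N$.

For density, fix data $(\cB,C)$ and $0<\varepsilon<1$. Place an affine copy of the staircases $\cB^0$ of Proposition \ref{prop-lower} in $[0,\varepsilon]^d$, and continue them by an affine copy of $\cB$ in $[\varepsilon,1]^d$. Call the resulting system $\cB^\varepsilon$. Let $C^\varepsilon$ be the ordinal sum that carries a copy of $M_X$ from that proposition, with mass $\varepsilon$, on the first cube, and a copy of $C$, with mass $1-\varepsilon$, on the second. Then $(\cB^\varepsilon,C^\varepsilon)\to(\cB,C)$ as $\varepsilon\to0$.

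Every $C'\in\cC(\cB^\varepsilon,C^\varepsilon)$ satisfies $C'(\varepsilon\one)=\varepsilon$. So $u\mapsto C'(\varepsilon u)/\varepsilon$ is a copula, and it belongs to $\cC(\cB^0,M_X)$. Its width is at least $N$, and hence so is that of $C'$. Thus $(\cB^\varepsilon,C^\varepsilon)\in\mathcal G$.

Finally, a track $\varphi$ is the limit of the strict tracks $(1-\eta)\varphi(t)+\eta t\one$ as $\eta\to0$. So data with strict tracks are dense, and $\mathcal G$ meets them in a relatively open dense set.
\end{proof}

The upper bound carries over to general prescribed sets.

\begin{corollary}
Let $S\subseteq[0,1]^d$ contain no antichain of size $k+1$. A copula that is pointwise maximal among the copulas agreeing with it on $S$ has width at most $\binom{k+d-1}{k}$. No smaller bound holds for all such $S$.
\end{corollary}

\begin{proof}
By Dilworth's theorem, $S$ is a union of $k$ chains. Every chain lies on a track: add $0$ and $\one$, take the closure, and fill the gaps by segments. A copula that is maximal given its values on $S$ is also maximal given its values on these $k$ tracks, so Proposition \ref{prop-upper} applies. Sharpness follows from Theorem \ref{thm-main}, with $S$ a union of $k$ tracks.
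\end{proof}

We now turn to the converse. For the diagonal of the square, canonical form is sufficient for being undominated \cite{OmSk}. In dimension three, a much stronger condition can be insufficient.

\begin{theorem}\label{thm-notest}
There is a system of nine (non-strict) tracks in $[0,1]^3$ with the following property. For every $q\ge2$ there is a copula $C$, concentrated on a finite union $\Gamma$ of open segments, such that
\begin{enumerate}[(a)]
\item $C$ is dominated;
\item every measure concentrated on at most $q$ points of $\Gamma$ is undominated;
\item $C$ has canonical form.
\end{enumerate}
\end{theorem}

\begin{proof}
For each $i\ge1$, place an affine copy of the nine staircases of Section \ref{s-cycle}, with $m=3i+1$, in the cube $[2^{-i},2^{1-i}]^3$. Concatenating corresponding staircases and adding the origin gives nine tracks.

Given $q$, choose $i$ with $6m>q$ and put $t=2^{-i}$. Let $C$ be the ordinal sum that carries the corresponding $M_X$ on $[t,2t]^3$ and has the rest of its mass on the main diagonal. Let $\Gamma$ consist of the copy of $\Gamma_X$ and the open diagonal segments outside this cube. Replacing $M_X$ by $M_{X'}$ proves (a).

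Let $\mu$ be as in (b), and let $\nu$ dominate it. For $t'\in\{t,2t\}$, the value $F_\nu(t'\one)=F_\mu(t'\one)$ equals the mass of $[0,t']$ under every marginal. So $\nu$, like $\mu$, is concentrated on the three blocks $[0,t]^3$, $(t,2t]^3$ and $(2t,1]^3$. On each block the two restrictions have the same marginals, and $F_\nu-F_\mu$ is the difference of their distribution functions. On the outer blocks $\mu$ is comonotone, so the restrictions coincide by \eqref{eq-frechet}. On the middle block $\mu$ misses one of the $6m$ segments, so they coincide by Proposition \ref{prop-cycle}(b). This proves (b).

Suppose that $x,y\in\Gamma\cap R_\alpha$ are incomparable, and let $\mu$ be the sum of the unit masses at $x$ and $y$. Then $\mu^*$ is comonotone, so $\mu^*\ne\mu$. By Proposition \ref{prop-upper}, this contradicts (b). Hence $P_C$ is comonotone on each $R_\alpha$, which is (c).
\end{proof}

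We close with two questions. The density in Theorem \ref{thm-main} is obtained by changing the data near the origin, so the theorem does not determine the largest width of an undominated copula for one particular system of tracks. Can this number be read off from the way the tracks interlace? And what is the least number of tracks for which Theorem \ref{thm-notest} holds?

\end{document}
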